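# How Many Rounds Does Pseudo-label Refinement Survive? Worst-Case Bounds for Majority Voting with and without Pooled Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised few-shot prompt learning (UFPL) repeatedly relabels each input from $K$ pseudo-labeled demonstrations, but its accuracy guarantee covers only one round. We determine how far that guarantee extends in its own binary model, for odd $K$, fixed neighborhoods, and the correct prompt in every round. One round lowers the error from $\delta<1/2$ to $\varepsilon=e^{-\Theta(K)}$. We construct Euclidean nearest-neighbor graphs on which later rounds raise it arbitrarily close to $\delta$ again. For fixed $\delta$ and $K\to\infty$, the worst-case error reaches any fixed level in $(0,\delta)$ after $\log_2(1/\varepsilon)+O(\log K)$ rounds if each prediction replaces the old label. If votes are pooled across rounds, this takes $\varepsilon^{-1+o(1)}$ rounds. Both statements consist of matching upper and lower bounds. The loss also requires heavily reused demonstrations. If each input is used at most $\lambda^K$ times, with fixed $1<\lambda<1/(2\delta)$, the error tends to zero as $K\to\infty$, uniformly over all rounds. Under replacement, the constant $1/(2\delta)$ is optimal.

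## 1 Introduction

A language model can improve its annotations of an unlabeled dataset by using them as in-context demonstrations. UFPL (Zhang et al., 2024) alternates this step with prompt updates and pools the answers from all rounds. Its authors analyze a binary model in which pseudo-labels are independently correct with probability $p>1/2$. Their Proposition 1 shows that one round attains the accuracy $q_K$ of a majority of $K$ independent votes, up to a penalty for selecting the prompt.

The algorithm runs for several rounds, so it is natural to ask whether the guarantee persists. After the first round, inputs that share demonstrations have dependent errors, and the one-round argument no longer applies. The ablations of Zhang et al. also identify pooling as one of the most useful components, and a one-round analysis cannot account for its effect.

In this paper, we find the worst-case lifetime of the guarantee with and without pooling. We take $K$ odd, keep the neighborhoods fixed as in the original model, and give the learner the correct prompt. Write $\varepsilon=1-q_K$. For fixed $p$, a fixed level $\alpha\in(0,1-p)$, and $K\to\infty$, we prove the following.

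| Update rule | Error after $T$ rounds, on every graph | First round with worst-case error at least $\alpha$ |
|---|---|---|
| Replace the label | at most $2^{T-1}\varepsilon$ | $\log_2(1/\varepsilon)+O(\log K)$ |
| Pool the votes | at most $3T\varepsilon$ | $\varepsilon^{-1}\,2^{O(K/\log K)}$ |

For example, at $p=0.8$ the two lifetimes are about $0.32K$ and $(1.25+o(1))^K$. Pooling therefore delays the loss exponentially. It does not prevent it: for every odd $K\ge3$, the worst-case accuracy under either rule tends to $p$ as $T\to\infty$.

The upper bounds are short, and the main work lies in the matching constructions. These use *hubs*, meaning inputs that serve as demonstrations for many others. We also show that hubs are necessary for large $K$. Under replacement, we find the exact exponential rate of reuse that the loss requires.

## 2 Related Work

**Iterative pseudo-labeling.** Gadetsky et al. (2025) relabel examples in context using the labels from the previous round. Li et al. (2025) and Liu and Yang (2026) analyze the benefit of unlabeled data for in-context learning in mixture models. Wu et al. (2026) study the competition between denoising and forgetting in linear self-training. We consider the worst case over demonstration graphs in the model of Zhang et al. (2024).

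**Majority dynamics.** The replacement rule is majority dynamics on a directed graph. For undirected graphs, Berger (2001) and Mossel et al. (2014) show that a bounded set of vertices can mislead an arbitrarily large population. Positive results are known for trees, symmetric graphs, and classes of slowly growing graphs (Kanoria and Montanari, 2011; Mossel et al., 2014; Tamuz and Tessler, 2015). Our question is quantitative. Every vertex has $K$ neighbors and hence exponentially small error after one round, and we ask how quickly that error can return. The fact that it never exceeds $1-p$ is known (Mossel et al., 2014).

**Majority circuits and intersecting families.** Recursive covering by majority gates appears in Hirt and Maurer (2000) and Cohen et al. (2013). Our notion of depth adapts the hypotheses games of Kozachinskiy and Podolskii (2020). Lemma 2 is a large fan-in version of their covering strategy, and Lemma 3 follows their idea of simulating communication by gates. Their simulation loses a constant factor in depth, which here would change the exponent of the pooled lifetime. We also need bottom gates that read $K$ distinct noisy labels, and a way to preserve a signal under pooling. Our use of juntas in Section 4.4 follows Dinur and Friedgut (2009).

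## 3 Our Approach

This section defines the multi-round model and develops the tools for constructing unfavorable graphs.

### 3.1 Notations

Fix $p\in(1/2,1)$ and an odd $K=2k-1\ge3$. Set

$$\delta=1-p,\qquad \varepsilon=\Pr[\mathrm{Bin}(K,\delta)\ge k],\qquad \rho=\frac Kk,\qquad \beta=2\sqrt{p\delta},\qquad \varphi(x)=\frac{x}{1+x}.$$

Logarithms have base 2. The positive constants $c,C,C_1,C_2$ depend only on $p$, and $c,C$ may change between lines. We use the facts

$$\tfrac32\le\rho<2,\qquad \log\rho=1-O(1/K),\qquad 1-e^{-x}\ge\varphi(x)\quad(x\ge0).$$

Successive terms of the binomial tail decrease by a factor of at least $p/\delta$. Stirling's formula therefore gives

$$c\,\beta^K/\sqrt K\le\varepsilon\le C\beta^K/\sqrt K. \tag{1}$$

**Example 1.** In the model of Zhang et al. (2024), each input $i$ has a fixed set $N_i$ of $K$ other inputs as demonstrations. We say that $i$ *reads* $N_i$. Initial pseudo-labels are wrong independently with probability $\delta$.

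The correct prompt specifies a binary attribute that equals the true label on $N_i\cup\{i\}$, up to a sign depending on $i$. The learner fits this sign by minimizing errors on the demonstrations. Its prediction is thus wrong exactly when at least $k$ demonstrations are wrong. Every finite loopless directed graph of out-degree $K$ is an instance, since the attribute may be the label itself.

Let $e_i^{(t)}\in\{0,1\}$ indicate that the label of $i$ is wrong at time $t$. In round $t\ge1$, input $i$ receives a *vote* with error indicator

$$v_i^{(t)}=\mathrm{Maj}\bigl(e_j^{(t-1)}:j\in N_i\bigr).$$

We consider two update rules.

- *Replacement:* $e_i^{(t)}=v_i^{(t)}$.
- *Pooling:* $e_i^{(t)}$ is the majority of $v_i^{(1)},\dots,v_i^{(t)}$, with ties resolved by $e_i^{(0)}$.

The *error* at time $T$ is the expected fraction of wrong labels. Let $E_T^{\rm rep}$ and $E_T^{\rm pool}$ be its suprema over all graphs.

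**Remark 1.** UFPL collects $m$ initial answers and $m$ answers per round. In this model, the answers within a round coincide. If the initial answers have a strict but non-unanimous majority, cumulative voting is exactly our pooling rule. If they are unanimous at every input and ties keep the current label, votes come in equal pairs, and the same process runs at half speed. We do not model the confidence filter, which changes the neighborhoods.

### 3.2 Building Demonstration Graphs

Each construction starts from a *base graph*. An *event* is a set of initial error patterns on that graph. An event $G$ is *basic* if there is one set $N$ of $K$ base vertices such that, for every outcome in $G$, at least $k$ members of $N$ are wrong

- at time $0$, when we study replacement;
- at every time $t\ge1$, when we study pooling.

The *depth* $D(G)$ is the least value permitted by two rules. Basic events have depth 1. If $G_1,\dots,G_K$ have depth at most $d$ and every outcome of $G$ lies in at least $k$ of them, then $D(G)\le d+1$. Passing to a subevent cannot increase depth.

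**Lemma 1.** *Suppose $D(G)\le d$ and $\eta>0$. The base graph has an extension whose error is at least $(1-\eta)\Pr(G)$ at time $d$ under replacement, or at every time $t\ge2^{d+1}-1$ under pooling, respectively.*

**Proof.** Unfold the definition into a $K$-ary tree of events with exactly $d$ levels, repeating events where necessary. Create one new vertex for each node. A vertex on level 1 reads the set $N$ of its basic event, and every other new vertex reads its children. The dynamics on the base graph are unchanged.

Under replacement, induction shows that a vertex on level $j$ is wrong at time $j$ whenever its event occurs.

Under pooling, a vertex whose votes are wrong in all rounds after $s$ is wrong at all times $t\ge2s+1$. On its event, a vertex on level 1 has wrong votes in all rounds after 1. By induction, a vertex on level $j$ has, on its event, wrong votes in all rounds after $2^j-1$.

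Finally, add copies of the root until they form a fraction $1-\eta$ of the graph. ∎

**Lemma 2.** *For any events $G_1,\dots,G_r$,*

$$D(G_1\cup\dots\cup G_r)\le\max_{a,b}D(G_a\cup G_b)+\log_\rho r+2.$$

**Proof.** Assign $G_a$ to the $k$ slots $(a-1)k+1,\dots,ak$ modulo $K$, and take the union of the events in each slot. At the cost of one level, this replaces $r$ by $\lceil r/\rho\rceil$. Since $\lceil r/\rho\rceil-3\le(r-3)/\rho$, at most three events remain in each union after $\lceil\log_\rho r\rceil$ steps. One more step leaves at most two. ∎

**Lemma 3.** *If $G=G_1\cup\dots\cup G_k$, then for every event $H$,*

$$D(G\cup H)\le1+\max\Bigl\{D(G),\ \max_a D(G_a\cup H)\Bigr\}.$$

**Proof.** Use $k-1$ copies of $G$ and the $k$ events $G_a\cup H$. ∎

Put $g=\lfloor\log k\rfloor\ge1$. To *reveal* $g$ bits about $G$ means to partition $G$ by their values and apply Lemma 3. Lemma 2 roughly halves the number of possibilities per level, whereas Lemma 3 divides it by $k$. This difference will make the cost of handling pairs a lower-order term.

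**Remark 2.** All graphs constructed below are Euclidean $K$-nearest-neighbor graphs. In each of them, the edges that are not reciprocated form an acyclic graph. Choose ranks $r(i)\in\{1,\dots,R\}$ that strictly decrease along those edges. Assign squared distance $1$ to mutual neighbors, $1+\eta r(i)$ to an unreciprocated edge $i\to j$, and $1+\eta(R+1)$ to all other pairs. The $K$ points closest to $i$ are then exactly $N_i$. For small $\eta>0$, these distances are Euclidean, because the Gram matrix of a regular simplex remains positive definite under small perturbations.

## 4 Theoretical Analysis

We first bound the error on every graph. We then give a matching construction for each rule and examine the role of hubs.

### 4.1 Upper Bounds on Error Propagation

**Proposition 1.** *In Example 1, for every $T\ge1$,*

$$E_T^{\rm rep}\le\min\{\delta,\ \rho^{T-1}\varepsilon\},\qquad E_T^{\rm pool}\le\min\{\delta,\ 3T^{\log\rho}\varepsilon\}.$$

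**Proof.** Suppose each of $K$ events has probability at most $x$. By Markov's inequality, at least $k$ of them occur with probability at most $\rho x$. Induction gives the bound $\rho^{T-1}\varepsilon$.

For pooling, let $f_t$ be the largest probability, over vertices, of being wrong at some time in $\{1,\dots,t\}$, and let $f_0=0$. A vertex that is wrong at such a time receives its first wrong vote by round $\lfloor t/2\rfloor+1$. Either this happens in round 1, or $k$ of its neighbors were wrong at a time in $\{1,\dots,\lfloor t/2\rfloor\}$. Hence $f_t\le\varepsilon+\rho f_{\lfloor t/2\rfloor}$, and

$$f_T\le\varepsilon\sum_{j=0}^{\lfloor\log T\rfloor}\rho^j\le3T^{\log\rho}\varepsilon.$$

We recall the standard argument for the bound $\delta$. The indicator $e_i^{(T)}$ is a monotone function of the initial errors, and complementing all of them complements it. Its mean $\mu(x)$ at noise rate $x$ therefore satisfies $\mu(1/2)=1/2$. The Margulis–Russo formula and the Poincaré inequality give

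$$\mu'(x)\ge\frac{\mu(x)(1-\mu(x))}{x(1-x)}$$

(see O'Donnell, 2014). Integrating from $\delta$ to $1/2$ yields $\mu(\delta)\le\delta$. ∎

### 4.2 Lower Bound without Pooling

**Proposition 2.** *In Example 1, there is $C=C(p)$ such that, for all odd $K\ge3$ and all $T\ge1$,*

$$E_T^{\rm rep}\ge\delta\,\varphi\!\left(\frac{\rho^T\varepsilon}{(2\min\{T,K\})^C}\right).$$

The construction arranges many $K$-sets along the paths of a tree. They overlap little enough for their error probabilities to add, up to a polynomial factor. They overlap enough for nearby sets to be merged in few rounds.

**Proof.** Let $\kappa=(1+\beta)/2<1$, and fix an even $w\ge2$ with $\kappa^w\le1/4$. Call $K$ *large* if $g\ge4w+2$. Put $J_0=\lfloor(K-1)/w\rfloor$ for large $K$, and $J_0=0$ otherwise.

*Step 1: the base graph.* Take a vertex $h$ and $r$ complete binary trees of height $J\le J_0$. We allow $r>1$ only when $J=J_0$. Each root carries a block of $K-1-wJ$ base vertices, and every other node carries a block of $w$ base vertices. The blocks are disjoint. These vertices and $h$ all read $K$ members of a separate $(K+1)$-clique.

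For a leaf $\pi$, let $S_\pi$ consist of $h$ and the blocks from the root to $\pi$, in that order. Then $|S_\pi|=K$. Give a vertex sign $+1$ if it starts wrong and $-1$ otherwise. Call $\pi$ *active* if:

- $h$ starts wrong;
- the signs in the root block sum to zero;
- the remaining $wJ$ signs sum to zero and have nonnegative partial sums.

If $\pi$ is active, then $S_\pi$ contains exactly $k$ initial errors. Let $G_u$ be the event that some leaf below node $u$ is active, and let $G$ be the union of these events over the roots.

*Step 2: the probability of $G$.* The admissible sign patterns on $S_\pi$ are counted by a central binomial coefficient times a Catalan number. Each has probability $\delta(p\delta)^{k-1}$. By (1),

$$\Pr(\pi\text{ is active})\ge c\,\varepsilon(J+1)^{-3/2}.$$

Let $X_m$ be a sum of $m$ independent signs with our distribution, and put $z=\sqrt{p/\delta}$. Then $\Pr(X_m=s)=\beta^mz^{-s}u_m(s)$, where $u_m$ is the mass function of a sum of $m$ fair signs.

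Suppose two leaves have their last common ancestor at height $j$, and put $\ell=wj$. Their sets share $K-\ell$ vertices. The probability that both are active is at most

$$\sum_s\Pr(X_{K-\ell}=1-s)\Pr(X_\ell=s)^2\le\beta^{K+\ell}\,\max_s u_{K-\ell}(s)\,\Bigl(\sum_s z^{-s/2}u_\ell(s)\Bigr)^2.$$

The maximum is at most $(K-\ell)^{-1/2}\le\sqrt{(\ell+1)/K}$. The squared sum equals $((z+z^{-1}+2)/4)^\ell=(\kappa/\beta)^\ell$. The probability is therefore at most $C\varepsilon\sqrt{j+1}\,4^{-j}$.

For a given leaf and a given $j$, there are at most $2^j$ such partners. The number $Y$ of active leaves in one tree thus satisfies $\mathbb EY^2\le C2^J\varepsilon$. Consequently,

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge c\,2^J\varepsilon(J+1)^{-3}.$$

Conditioning on $h$ starting wrong only increases this probability, and it makes the trees independent. Hence

$$\Pr(G)\ge\delta\,\varphi\bigl(c\,r2^J\varepsilon(J+1)^{-3}\bigr). \tag{2}$$

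*Step 3: merging two subtrees.* Assume that $K$ is large. Let $B_j$ be the maximum of $D(G_u)-\mathrm{height}(u)$ over nodes of height at most $j$. In particular, $B_0=1$. Let $v,v'$ be nodes of height $j$ that either have a common ancestor $u$ of height at most $2j+1$ or are roots of different trees. We claim that

$$D(G_v\cup G_{v'})\le j+B_j+2. \tag{3}$$

In the first case, let $Z$ consist of $h$ and the blocks from the root through $u$. In the second case, let $Z=\{h\}$, and recall that $j=J_0$. For every leaf $\pi$ below $v$ or $v'$, the set $S_\pi$ consists of $Z$ and a tail of length

$$\ell=K-|Z|\le w(2j+1).$$

If $\pi$ is active, the signs on $Z$ sum to at least 1, so the tail contains at most $\ell/2$ errors.

Assign a code to each outcome of $G_v$. The first $j$ bits give the path from $v$ to its leftmost active leaf. The next $\ell$ bits give the errors on that leaf's tail. Define codes for $G_{v'}$ in the same way.

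Once both codes are fixed, the union of the two remaining events is basic. Indeed, the codes specify sets $U,U'$ of wrong tail vertices, each of size at most $\ell/2$. The set $Z\cup U\cup U'$ has at most $K$ members and contains at least $k$ errors on either event. We pad it to size $K$.

Reveal the codes in stages, each revealing up to $g$ bits on one side and then on the other. Since $j+\ell\le(2w+1)(j+1)$ and $g\ge4w+2$, the number of stages is $S\le j/2+1$. In stage $s\in\{0,\dots,S-1\}$, each event being split is contained in the event of a node of height $(j-sg)_+$. Lemma 3 therefore gives

$$D(G_v\cup G_{v'})\le\max\Bigl\{2S+1,\ \max_{s<S}\bigl[2s+2+(j-sg)_++B_j\bigr]\Bigr\}.$$

For $s<S$ we have $2s\le j$, so $2s+(j-sg)_+\le j$. Also $2S+1\le j+3$. This proves (3).

*Step 4: the depth of $G$.* For a node of height $j\ge1$, apply Lemma 2 to its descendants of height $\lfloor j/2\rfloor$, and bound the pairs by (3). Since $j\le K$ and $1/\log\rho=1+O(1/K)$, this gives $B_j\le B_{\lfloor j/2\rfloor}+C$. Thus $B_J\le C\log(J+2)$. Applying Lemma 2 and (3) to the roots, we obtain

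$$D(G)\le\log_\rho(r2^J)+C_1\log(J+2). \tag{4}$$

If $K$ is not large, then $J=0$ and $K$ is bounded in terms of $p$. The procedure of Step 3 merges two roots in at most $K$ stages, so (4) still holds.

*Step 5: the parameters.* Put $m=\min\{T,K\}$ and

$$L=\bigl\lfloor(T-C_1\log(m+2))\log\rho\bigr\rfloor.$$

If $L\ge0$, take $J=\min\{L,J_0\}\le m$ and $r=2^{L-J}$. Then (4) gives $D(G)\le T$, and Lemma 1 with (2) proves the proposition.

If $L<0$, then $\rho^T\le(m+2)^{C_1}$. A single basic event gives $E_T^{\rm rep}\ge\varepsilon$, which suffices for large enough $C$. ∎

### 4.3 Lower Bound with Pooling

Under pooling, an error that lasts one round is soon outvoted. A clique can sustain errors forever, but our construction also needs the initial error of the shared vertex $h$, which is usually corrected in round 1. We preserve its effect with a five-vertex *memory cell*.

Let $U,U'$ be disjoint sets of $k$ vertices, neither containing $h$. Let $W$ consist of $k-2$ members of each, and choose $u'\in U'\setminus W$. The cell has the following neighborhoods, all of size $K$.

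| Vertex | Reads |
|---|---|
| $\mathsf a$ | $U'$ and $k-1$ members of $U$ |
| $\mathsf b$ | $W\cup\{h,\mathsf a,u'\}$ |
| $\mathsf c$ | $U$ and $k-1$ members of $U'$ |
| $\mathsf d$ | $W\cup\{\mathsf b,\mathsf c,\mathsf d'\}$ |
| $\mathsf d'$ | $W\cup\{\mathsf b,\mathsf c,\mathsf d\}$ |

**Lemma 4.** *Under pooling, suppose that $h$ starts wrong and that one of the following holds:*

1. *all of $U$ is wrong at all times $t\ge0$, and $\mathsf a,\mathsf b$ start wrong;*
2. *all of $U'$ is wrong at all times $t\ge0$, and $\mathsf c,\mathsf d,\mathsf d'$ start wrong.*

*Then at least $k$ neighbors of $\mathsf d$ are wrong at every time $t\ge1$.*

**Proof.** In both cases, $W$ contains $k-2$ permanently wrong vertices. Each of $\mathsf b,\mathsf d,\mathsf d'$ therefore receives a wrong vote whenever two of its three other neighbors were wrong at the preceding time.

In case 1, $\mathsf c$ is wrong at all times $t\ge1$. The first vote of $\mathsf b$ is wrong because of $h$ and $\mathsf a$. Hence $\mathsf b$ is wrong at time 1. It is also wrong at time 2, since a tie is resolved by its initial label. It follows that $\mathsf d$ and $\mathsf d'$ receive wrong votes in rounds 2 and 3, and both are wrong at time 3. By induction, each then receives only wrong votes, because its partner and $\mathsf c$ remain wrong.

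In case 2, $\mathsf a$ is wrong at all times $t\ge1$. The first vote of $\mathsf b$ is wrong because of $h$ and $u'$, and its later votes are wrong because of $\mathsf a$ and $u'$. The first votes of $\mathsf d$ and $\mathsf d'$ are wrong because of $\mathsf c$ and the partner. By induction, their later votes are wrong because of $\mathsf b$ and the partner.

In both cases, $\mathsf d$ receives a wrong vote in every round $t\ge2$, which is the claim. ∎

**Proposition 3.** *In Example 1, there is $C=C(p)$ with the following property. For all odd $K\ge3$ and all $T\ge1$, there is a graph whose error under pooling is, at every time $t\ge T$, at least*

$$\delta\,\varphi\!\left(\frac{T^{\log\rho}\,\varepsilon}{2^{CK/\log K}\,(\log 4T)^C}\right).$$

**Proof.** *Step 1: the base graph.* Take disjoint $(K+1)$-cliques $Q_1,\dots,Q_r$, and a vertex $h$ reading $K$ members of one further clique. Say that $Q_a$ *fails* if at least $k+1$ of its members start wrong. This has probability at least $\delta\varepsilon$. In a failed clique every vote is wrong, so the members that start wrong are wrong at all times.

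For every $a<b$ and every pair of $k$-sets $U\subset Q_a$, $U'\subset Q_b$, add an array of cells. It has $M$ copies $(\mathsf a_i,\mathsf b_i)$ of the first two vertices. For each $i$, it has $M$ copies $(\mathsf c_{ij},\mathsf d_{ij},\mathsf d'_{ij})$ of the last three, wired to $\mathsf b_i$.

Let $\Gamma$ be the event that every array satisfies two conditions:

- for some $i$, both $\mathsf a_i$ and $\mathsf b_i$ start wrong;
- for every $i$, there is a $j$ such that $\mathsf c_{ij},\mathsf d_{ij},\mathsf d'_{ij}$ all start wrong.

With $M=\lceil C(K+\log r)\rceil$, a union bound gives

$$\Pr(\Gamma^c)\le r^22^{4k}(M+1)(1-\delta^3)^M\le\frac1{2r}.$$

*Step 2: the probability.* Let $G_a$ be the event that $\Gamma$ holds, $h$ starts wrong, and $Q_a$ fails. Put $G=\bigcup_aG_a$. The event $\Gamma$ is independent of the initial labels of $h$ and the cliques. Hence

$$\Pr(G)\ge\Bigl(1-\frac1{2r}\Bigr)\delta\,\varphi(r\delta\varepsilon)\ge\delta\,\varphi(r\delta\varepsilon/3). \tag{5}$$

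For the last step, note that $(1-\eta)\varphi(x)=\varphi(x')$ with $1/x'=(1/x+\eta)/(1-\eta)$, and that here $\eta\le\min\{1/2,1/(2x)\}$.

*Step 3: the depth.* Each $G_a$, and each of its subevents, is basic through any $K$ members of $Q_a$. For $a<b$, use Lemma 3 to reveal the following in order, always taking the first valid choice:

1. on $G_a$, a set $U\subset Q_a$ of $k$ initially wrong vertices;
2. on $G_b$, a set $U'\subset Q_b$ of $k$ initially wrong vertices;
3. on $G_a$, an index $i$ such that $\mathsf a_i,\mathsf b_i$ start wrong in the array of $(U,U')$;
4. on $G_b$, an index $j$ such that $\mathsf c_{ij},\mathsf d_{ij},\mathsf d'_{ij}$ start wrong in that array.

The event $\Gamma$ guarantees that the indices exist, whatever was revealed on the other side. By Lemma 4, the union of the two remaining events is basic through the neighborhood of $\mathsf d_{ij}$.

We reveal $4k+2\lceil\log M\rceil$ bits in four batches, at $g$ bits per level. Lemma 2 now gives

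$$D(G)\le\log_\rho r+C_2\bigl(K/\log K+\log\log4r\bigr).$$

*Step 4: the parameters.* Put $d=\lfloor\log T\rfloor-1$ and

$$R=\rho^{\,d-C_2(K/\log K+\log\log4T)}\ge\frac{T^{\log\rho}}{4\cdot2^{C_2K/\log K}(\log4T)^{C_2}}.$$

If $R\ge1$, take $r=\lfloor R\rfloor$. Then $R/2\le r\le T$, $D(G)\le d$, and $2^{d+1}-1\le T$. Lemma 1 and (5) prove the proposition, after enlarging $C$ and taking $\eta$ small enough.

If $R<1$, use a single clique. Its error is at least $\delta\varepsilon$ at every time $t\ge1$, which suffices. ∎

**Corollary 1.** *In Example 1, fix $p$ and $\alpha\in(0,\delta)$. For each rule, let $\tau$ be the least $T\ge1$ with $E_T\ge\alpha$. As $K\to\infty$ through odd integers,*

$$\tau^{\rm rep}=\log(1/\varepsilon)+O(\log K),\qquad \log\tau^{\rm pool}=\log(1/\varepsilon)+O(K/\log K).$$

*For each fixed odd $K\ge3$, both $E_T^{\rm rep}$ and $E_T^{\rm pool}$ tend to $\delta$ as $T\to\infty$.*

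**Proof.** Proposition 1 gives $\tau^{\rm rep}\ge\log(\alpha/\varepsilon)$ and $\tau^{\rm pool}\ge\alpha/(3\varepsilon)$. For the reverse bounds, choose $T$ so that the argument of $\varphi$ in Proposition 2 or 3 is at least $\alpha/(\delta-\alpha)$. Then use $\log(1/\varepsilon)=\Theta(K)$ and $\log\rho=1-O(1/K)$. For fixed $K$, both arguments of $\varphi$ tend to infinity with $T$, and Proposition 1 caps the error at $\delta$. ∎

**Remark 3.** The lower bounds hold when the prompt family contains only the correct prompt. Larger training batches, a better optimizer, and a held-out check on prompt updates then change nothing. The assumptions of the one-round guarantee therefore cannot ensure a gain bounded away from zero uniformly over graphs and rounds. These are worst-case statements: the graphs depend on $T$ and can be very large.

### 4.4 The Role of Hubs

The in-degree of a vertex is the number of inputs that use it as a demonstration. For each rule, let $E(K,\lambda)$ be the supremum of the error over all times $T\ge1$ and all graphs with in-degrees at most $\lambda^K$.

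**Proposition 4.** *In Example 1, fix $p$ and $\lambda>1$, and let $K\to\infty$ through odd integers.*

1. *If $\lambda<1/(2\delta)$, then $E(K,\lambda)\to0$ under both rules.*
2. *If $\lambda>1/(2\delta)$, then $E(K,\lambda)\to\delta$ under replacement.*

We use the biased form of the junta theorem of Friedgut (1998). Let $\mu_x$ be the product measure with bias $x$ in a fixed compact subinterval of $(0,1)$. For all $I,\xi>0$, there is a $j_0$ such that every Boolean function of total influence at most $I$ agrees, outside a set of $\mu_x$-measure at most $\xi$, with a function of at most $j_0$ coordinates. For an increasing family $F$, the total influence equals $\frac{d}{dx}\mu_x(F)$.

**Proof of part 1.** Suppose that for some $\alpha>0$ and arbitrarily large $K$, some vertex is wrong at some time $T\ge1$ with probability at least $\alpha$. Let $F$ be the increasing family of initial error sets that make it wrong at that time.

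Fix $\delta_1\in(\delta,1/2)$ with $2\delta_1\lambda<1$. By the mean value theorem, some $x\in(\delta,\delta_1)$ satisfies $\frac{d}{dx}\mu_x(F)\le1/(\delta_1-\delta)$. The junta theorem with $\xi=\alpha/10$ gives a family $F'$ determined by a set $J$ of at most $j_0$ vertices, with $j_0$ independent of $K$ and $T$.

Since $\mu_x(F')\ge9\alpha/10$, we have $\mu_x(F\mid F')\ge8/9$. Some pattern on $J$ therefore gives $F$ conditional probability at least $8/9$. By monotonicity, so does the pattern in which all of $J$ is wrong.

Draw two initial error sets $A,B$, both containing $J$. Independently place every other vertex in $A$ alone with probability $x$, in $B$ alone with probability $x$, and in neither otherwise. Then $\Pr(A\in F,\ B\in F)\ge7/9$. Consider two exceptional events.

(i) *Some vertex receives a wrong first vote in both runs.* Its neighborhood must meet $A\cap B=J$, and at most $j_0\lambda^K$ vertices have such a neighborhood. At least $K-2j_0$ of its neighbors must also lie in $(A\cup B)\setminus J$. The probability of (i) is therefore at most

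$$j_0\lambda^K K^{2j_0}(2\delta_1)^{K-2j_0}=o(1).$$

(ii) *Some vertex of $J$ receives a wrong first vote in either run.* This has probability at most $2j_0\Pr[\mathrm{Bin}(K,\delta_1)\ge k-j_0]=o(1)$.

For large $K$, we can thus fix $A,B\in F$ for which neither event occurs. We show by induction that no vertex is wrong in both runs at the same time $t\ge1$.

Assume that in each round up to $t$, no vertex receives a wrong vote in both runs. This holds for $t=1$, since (i) does not occur. Under replacement, the claim at time $t$ is immediate. Under pooling, a vertex wrong in both runs would have exactly $t/2$ wrong votes in each, and each round would be wrong in exactly one run. The tie rule would force the vertex into $J$, and its first round would then give (ii).

Thus no vertex is wrong in both runs at time $t$. Two majorities of one neighborhood must intersect, so the assumption extends to round $t+1$. At time $T$, this contradicts $A,B\in F$. ∎

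**Proof of part 2.** Fix $\delta_0<\delta$ with $2\delta_0\lambda>1$. Take a vertex $h$ and a set $V$ of $n=K^2$ vertices, all reading $K$ members of a separate clique. Put $m=\lceil\delta_0n\rceil$, so that $k\le m\le n/2$ for large $K$.

Say that a $(K-1)$-set $P\subset V$ *serves* two $m$-sets $A,B\subset V$ if it contains at least $k-1$ members of each. For disjoint $A,B$, a uniformly random $P$ serves them with probability

$$\theta=\binom m{k-1}^2\Big/\binom n{K-1}\ge\frac{2^{K-1}}K\Bigl(\frac{m-k}n\Bigr)^{K-1}=(2\delta_0-o(1))^K.$$

Overlap cannot lower this probability. To see this, take $u\in A\cap B$ and $u'\notin A\cup B$, and replace $u$ by $u'$ in $B$. Only sets $P$ containing exactly one of $u,u'$ are affected. Pair them by swapping these two vertices. Write $f(s)=\mathbf 1[s\ge k-1]$, and let $a,b$ count the other members of $P$ in $A,B$. The contribution of a pair changes from

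$$f(a+1)f(b+1)+f(a)f(b)\quad\text{to}\quad f(a+1)f(b)+f(a)f(b+1),$$

which is no larger because $f$ is nondecreasing.

Draw $M=\lceil2n/\theta\rceil$ independent sets $P$. Some pair $(A,B)$ is left unserved with probability at most $4^ne^{-2n}<1$, so we can fix a list that serves every pair.

Let $G_A$ be the event that $h$ and all of $A$ start wrong. Each $G_A\cup G_B$ is basic through a listed set $\{h\}\cup P$. By Lemma 2, $G=\bigcup_AG_A$ has finite depth. By the law of large numbers, $\Pr(G)\to\delta$.

It remains to carry out Lemma 1 with small in-degrees. For each listed set, create a group of $K$ vertices that read it. In a *copying step*, each group of the latest layer is read by $K$ new groups of $K$ vertices. This multiplies the number of copies by $K$, delays the signal by one round, and uses in-degree $K^2$.

Apply the same number of copying steps to every listed set. With enough steps, we can build $K$ disjoint copies of the tree in Lemma 1, using distinct vertices from the last layers as their level-1 vertices. On $G$, the $K$ roots are wrong at the same time. Treat them as a group, and apply copying steps until the last layer contains a fraction at least $1-2/K$ of the graph. When the signal reaches that layer, the error is at least $(1-2/K)\Pr(G)$.

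All in-degrees are at most $\max\{KM,\ K^2+K+1\}$, which is below $\lambda^K$ for large $K$. Proposition 1 supplies the upper bound $\delta$. ∎

**Remark 4.** For distinct points in $\mathbb R^D$, Stone's lemma bounds the in-degrees of the $K$-nearest-neighbor graph by $5^DK$ (Devroye et al., 1996). Thus, for fixed $p$ and embedding dimension $D=o(K)$, the error tends to zero as $K\to\infty$, uniformly over all rounds $T\ge1$. By Remark 2, Euclidean geometry without a dimension bound gives no such protection.

## 5 Conclusion

We studied how far the one-round guarantee for UFPL extends in its binary model, with odd $K$, fixed neighborhoods, and the correct prompt. For fixed $p$ and large $K$, the worst-case error returns to a constant level after about $\log(1/\varepsilon)$ rounds under replacement and after $\varepsilon^{-1+o(1)}$ rounds under pooling. Limiting the reuse of demonstrations prevents this loss, and under replacement the critical exponential rate is $1/(2\delta)$.

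For pooling, it remains open whether the factor $2^{O(K/\log K)}$ in the lifetime is necessary and whether the same in-degree threshold is sharp. Our upper bounds do not cover prompts reselected from a larger family, and none of our results cover neighborhoods changed by confidence filtering.
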